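\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Adaptive Discretization for $Q$-Learning in Metric Spaces:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ regret bound of Sinclair, Banerjee and Yu for $Q$-learning with adaptive discretization, after correcting the subroutine that splits a ball. Some correction is unavoidable, because the theorem is false for the algorithm as published: we construct deterministic instances of covering dimension at most three on which its regret is at least $K/2-1$, with $K$ exponential in $H$. With the new subroutine the published bound holds in full, with the same assumptions, inputs and constants. The proof sums the update rule directly. This replaces the recursive upper bound on the estimation error and the exchange of sums on which earlier analyses rest, and it also shortens the tabular proof.
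\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A reinforcement learning agent in a continuous state-action space cannot store a separate value for every pair. Adaptive discretization addresses this by keeping one estimate per region, and refining a region once it has been played often enough. Sinclair, Banerjee and Yu~\cite{SBY19} combined this idea with the optimistic $Q$-learning of Jin et al.~\cite{JABJ18}. Their main theorem asserts regret $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ over $K$ episodes of length $H$, in any metric space of covering dimension $d$ on which the optimal $Q$-function is Lipschitz.

The usual proof of such a bound expands each estimate as a weighted sum of past samples, bounds its error from both sides, and then regroups a double sum to find the total weight of each sample. The last step is delicate when regions split. Cao and Krishnamurthy~\cite{CK20} observed that it breaks down if children inherit the data of their parent, as they do in~\cite{SBY19}. We therefore ask:
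\begin{center}
\textit{Is the regret bound true, and can it be proved without tracking the total weight of each sample?}
\end{center}

\subsection{Our Contributions}

We do not prove Theorem~4.1 of~\cite{SBY19} for the algorithm exactly as published, because that statement is false. Theorem~\ref{thm:lower} gives a counterexample, which also rules out any version with larger polynomial factors in $H$ and $\log K$.

We prove the \emph{same bound, at full strength, for the same algorithm with a corrected splitting subroutine} (Theorems~\ref{thm:main} and~\ref{thm:metric}). New balls start afresh, and the number of balls of each radius is capped. The selection rule, update, learning rate, bonus and splitting threshold are unchanged. The algorithm still does not need to know the dimension, and no doubling condition is imposed on the space.

The simplification comes from one observation. With learning rate $(H+1)/(H+t)$, the update of an estimate $q_{t-1}$ towards a target $y_t$ can be written as
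\begin{equation}\label{eq:telescope}
(H+t)\,q_t-(H+t-1)\,q_{t-1}=(H+1)\,y_t-H\,q_{t-1}.
\end{equation}
The left side telescopes. Hence a \emph{lower} bound on the last estimate gives an \emph{upper} bound on the sum of the earlier ones, and optimism is all we need to know about individual estimates. This removes four parts of the standard proof:
\begin{itemize}
\item the recursive upper bound on the estimation error;
\item the estimates on weighted averages of the bonuses;
\item the exchange of the double sum, with the infinite series of weights that it requires;
\item the conversion of errors relative to $V^\star$ into errors relative to the policy played.
\end{itemize}

\subsection{Related Work}

\textbf{Model-free.} The learning rate, the proof of optimism by backward induction, and the idea of losing a factor $1+1/H$ per step are due to Jin et al.~\cite{JABJ18}, and we use all three. Our Lemma~\ref{lem:sum} takes the place of their identity that the weights given to one sample over time add up to $1+1/H$. Song and Sun~\cite{SS19} carried their analysis to metric spaces, using a fixed net supplied as input. Theirs is the simplest earlier proof of this rate that we know, and it contains all four steps listed above. We have not seen the direct summation of~\eqref{eq:telescope} used for this purpose.

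\smallskip
\textbf{Adaptive Partitioning.} Refining a cover by balls, and counting the balls through the separation of their centers, come from zooming algorithms for bandits~\cite{KSU19,Sli14}. We take the algorithm and the form of the bounds from~\cite{SBY19}. See~\cite{SBY23} for later variants, which we do not examine, and~\cite[Section~7.3]{Bel26} for a recent survey. Touati et al.~\cite{TAB20} state the same rate for a different algorithm, which starts new balls afresh and selects by an index that interpolates between balls. Their analysis follows~\cite{JABJ18}. They also point out a missing union bound in~\cite{SBY19}; we will see that the original bonus is large enough to absorb it.

\smallskip
\textbf{Inheritance.} The work closest to ours is the corrected version of~\cite{CK20}. The discovery that inherited samples are overcounted belongs to that paper, as does the remedy of giving up inheritance. It adds a buffering phase and obtains a bound in terms of the zooming dimension, at the price of extra factors in $H$ and in the doubling constant. We aim only at the covering bounds of~\cite{SBY19} and lose no such factors. To our knowledge, it had not been shown that the theorem of~\cite{SBY19} fails along with its proof.

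\subsection{Outline of the paper}

Sections~\ref{sec:prelim} and~\ref{sec:alg} fix the model and the two splitting subroutines. Section~\ref{sec:results} states the results, Section~\ref{sec:sketch} reduces the upper bounds to three lemmas, and Section~\ref{sec:disc} gives extensions. Appendix~\ref{app:upper} completes the proof, and Appendix~\ref{app:lower} contains the counterexample. The two appendices are independent.

\section{Preliminaries}\label{sec:prelim}

The setting is that of~\cite{SBY19}. A Markov decision process (MDP) has states $\cS$, actions $\cA$, horizon $H$, transition kernels $\PP_h(\cdot\mid x,a)$ and deterministic rewards $r_h(x,a)\in[0,1]$. Episode $k\in[K]$ starts from an arbitrary state $x_1^k$, and the agent follows a policy $\pi^k$ determined by the past. We write $x_h^k$, $a_h^k$ and $r_h^k$ for the state, action and reward at step $h$. All functions and selections are taken to be measurable.

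\subsection{Bellman Equations}

The value functions of a policy $\pi$ satisfy
\[
V_h^\pi(x)=Q_h^\pi(x,\pi_h(x)),\qquad
Q_h^\pi(x,a)=r_h(x,a)+\EE_{x'\sim\PP_h(\cdot\mid x,a)}V_{h+1}^\pi(x'),\qquad V_{H+1}^\pi=0.
\]
The optimal functions satisfy the last two equations with $V_h^\star(x)=\sup_a Q_h^\star(x,a)$, and we have $0\le Q_h^\pi\le Q_h^\star\le H$. The regret is
\[
R(K)=\sum_{k=1}^K\bigl(V_1^\star-V_1^{\pi^k}\bigr)(x_1^k).
\]

\subsection{Assumptions}

\begin{assumption}
The space $\cS\times\cA$ carries a metric $\cD$ of diameter at most $\dmax$.
\end{assumption}
\begin{assumption}
Each $Q_h^\star$ is $L$-Lipschitz for $\cD$.
\end{assumption}

\subsection{Packing and Covering}

Balls are open. A set is \emph{$r$-separated} if its points are at mutual distance at least $r$. An \emph{$r$-net} of $Y$ is an $r$-separated subset of $Y$ whose balls of radius $r$ cover $Y$. As in~\cite{SBY19}, nets are supplied by an oracle.

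Let $N_r$ be the least number of sets of diameter less than $r$ that cover $\cS\times\cA$. It is nonincreasing in $r$, and an $r$-separated set has at most $N_r$ points. The covering dimension with parameter $c$ is
\[
d_c=\inf\{d\ge0: N_r\le cr^{-d}\text{ for all }r\in(0,\dmax]\}.
\]
We take it to be finite. The condition on $d$ is closed, so the infimum is attained.

\subsection{Concentration}

Our only probabilistic tool is the Azuma--Hoeffding inequality~\cite{Hoe63,McD98}, in the following form.

\begin{lemma}\label{lem:azuma}
Let $X_1,\dots,X_n$ be martingale differences such that, given the past, each $X_k$ lies in an interval of length $H$. Let $\lambda_k$ be predictable, with $\sum_k\lambda_k^2\le v$ for a constant $v>0$. Then for $s>0$,
\[
\PP\Bigl(\sum_k\lambda_kX_k\ge s\Bigr)\le\exp\Bigl(-\frac{2s^2}{H^2v}\Bigr).
\]
\end{lemma}

\noindent Indeed, by Hoeffding's lemma the products of the factors $\exp(\theta\lambda_kX_k-\theta^2\lambda_k^2H^2/8)$ form a supermartingale. Apply Markov's inequality with $\theta=4s/(H^2v)$.

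\section{Algorithm}\label{sec:alg}

Fix $\delta\in(0,1)$. The learning rate and the bonus are those of~\cite[Section~3]{SBY19}:
\[
\alpha_t=\frac{H+1}{H+t},\qquad b(t)=\frac{\beta}{\sqrt t},\qquad\text{where}\quad
\beta=2\sqrt{H^3\iota}+4L\dmax,\quad \iota=\log\frac{4HK}{\delta}.
\]
For each step $h$ the algorithm keeps a collection $\cP_h$ of balls. A ball $B$ has a radius $r(B)$, an estimate $\bQ_h(B)$ and a count $n_h(B)$. Its \emph{domain} $\dom(B)$ is what remains of $B$ after removing all balls of $\cP_h$ with smaller radius, and $B$ is \emph{relevant} to $x$ if $(x,a)\in\dom(B)$ for some $a$. The first ball is the whole space. Every pair lies in the domain of a smallest ball containing it, so the domains always cover $\cS\times\cA$. Put
\[
\bV_h(x)=\min\Bigl\{H,\ \max_{B\in\cP_h\text{ relevant to }x}\bQ_h(B)\Bigr\},\qquad \bV_{H+1}=0.
\]
A superscript $k$ denotes the value at the start of episode $k$. Ties and choices of action are settled by a rule fixed before the episode, and this defines $\pi^k$.

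\begin{algorithm}[ht]
\caption{Adaptive $Q$-learning: the main loop of~\cite{SBY19}}\label{alg}
\begin{algorithmic}[1]
\State For each $h$, let $\cP_h$ hold the single ball $\cS\times\cA$, with radius $\dmax$, estimate $H$ and count $0$
\For{$k=1,\dots,K$}
\For{$h=1,\dots,H$}
\State Among the balls of $\cP_h$ relevant to $x_h^k$, take one, $B$, of largest estimate
\State Play an action $a_h^k$ with $(x_h^k,a_h^k)\in\dom(B)$, and observe $r_h^k$ and $x_{h+1}^k$
\State $n_h(B)\gets n_h(B)+1$ and $t\gets n_h(B)$
\State $\bQ_h(B)\gets(1-\alpha_t)\bQ_h(B)+\alpha_t\bigl(r_h^k+\bV_{h+1}^k(x_{h+1}^k)+b(t)\bigr)$
\If{$t\ge(\dmax/r(B))^2$} call the splitting subroutine on $B$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The splitting subroutine sets $r=r(B)/2$ and takes an $r$-net of $\dom(B)$. The \emph{proposed children} are the balls of radius $r$ centered at the points of this net. There are two ways to continue.
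\begin{itemize}
\item \textbf{Inheriting split} (the rule of~\cite{SBY19}). Add the children to $\cP_h$, each with the estimate and count of $B$.
\item \textbf{Fresh split} (the corrected rule). If $\cP_h$ would then hold at most $K(r/\dmax)^2$ balls of radius $r$, add the children, each with estimate $H$ and count $0$. Otherwise add nothing, and \emph{reset} $B$ to estimate $H$ and count $0$.
\end{itemize}
Once its children are added, $B$ has empty domain and is never played again. The cap serves to handle spaces in which a ball can have very many children (see Section~\ref{sec:disc}).

\section{Performance Guarantees}\label{sec:results}

\subsection{Worst-Case Regret Guarantees}

\begin{theorem}\label{thm:main}
For every sequence of initial states, with probability at least $1-\delta$, Algorithm~\ref{alg} with fresh splits satisfies
\[
R(K)\le3\sqrt{H^3K\iota}+\gamma HK^{(d_c+1)/(d_c+2)}\bigl(\sqrt{H^3\iota}+L\dmax\bigr),
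\]
where $\gamma=192\,c^{1/(d_c+2)}\dmax^{-d_c/(d_c+2)}$.
\end{theorem}

The bound in Theorem~4.1 of~\cite{SBY19} has the same last term. In place of our first term it has the larger quantity $3H^2+6\sqrt{2H^3K\iota}$.

\subsection{Metric-Specific Regret Guarantees}

Write $N^{(i)}$ for $N_r$ at $r=2^{-i}\dmax$, and let
\[
G=\sum_{i\ge0}\min\bigl\{2^iN^{(i)},\,2^{-i}K\bigr\}.
\]

\begin{theorem}\label{thm:metric}
For every sequence of initial states, with probability at least $1-\delta$, Algorithm~\ref{alg} with fresh splits satisfies
\[
R(K)\le3\sqrt{H^3K\iota}+48\,HG\bigl(\sqrt{H^3\iota}+L\dmax\bigr).
\]
\end{theorem}

This implies Theorem~\ref{thm:main}. For every $\varepsilon>0$,
\begin{equation}\label{eq:G}
G\le2K\varepsilon+\sum_{i:\,2^{-i}\ge\varepsilon}2^iN^{(i)}.
\end{equation}
Take $\varepsilon=(c\,\dmax^{-d_c}/K)^{1/(d_c+2)}$. Each $N^{(i)}$ in the sum is then at most $c(\varepsilon\dmax)^{-d_c}=K\varepsilon^2$, so $G\le4K\varepsilon$. This says exactly that $48G\le\gamma K^{(d_c+1)/(d_c+2)}$. Taking instead $\varepsilon=r_0/\dmax$ in~\eqref{eq:G} and minimizing over $r_0$ gives the metric-specific bound of~\cite{SBY19}, with its constant $96$.

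\subsection{Lower Bounds}

Neither theorem holds for inheriting splits.

\begin{theorem}\label{thm:lower}
Let $H\ge4$ be a power of two and let $K=4^{H-2}H^2$. There is a deterministic MDP with a fixed initial state, with $L=\dmax=1$ and $N_r\le6r^{-3}$ for all $r\in(0,1]$, on which Algorithm~\ref{alg} with inheriting splits has
\[
R(K)\ge K/2-1.
\]
This holds for every $\delta\in(0,1)$, every choice of nets and every way of breaking ties.
\end{theorem}

On these instances $d_c\le3$ for $c=6$, and $\iota=O(H)$ for fixed $\delta$. Theorem~4.1 of~\cite{SBY19} would therefore give $R(K)=O(H^3K^{4/5})$, which is $o(K)$ as $H\to\infty$. So that theorem is false.

\section{Proof Sketch}\label{sec:sketch}

Here and in Appendix~\ref{app:upper} all splits are fresh. A \emph{run} at step $h$ is a maximal nonempty sequence of plays of one ball of $\cP_h$ with no reset of that ball between them. The runs at step $h$ partition the $K$ episodes. For a run of $B$ in episodes $k_1<\dots<k_m$, the length satisfies $m\le(\dmax/r(B))^2$, and the successive estimates are
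\begin{equation}\label{eq:run}
q_0=H,\qquad q_t=(1-\alpha_t)q_{t-1}+\alpha_ty_t,\qquad
y_t=r_h^{k_t}+\bV_{h+1}^{k_t}(x_{h+1}^{k_t})+b(t).
\end{equation}
We call $y_t$ the \emph{target}. The proof uses three lemmas. The first is the familiar statement of optimism.

\begin{lemma}[Optimism]\label{lem:opt}
With probability at least $1-\delta/2$, the following hold for all $h\in[H]$.
\begin{enumerate}
\item In every run of every ball $B$ at step $h$, we have $q_t\ge\sup_BQ_h^\star$ for $0\le t\le m$.
\item $\bV_h^k\ge V_h^\star$ for all $k\in[K]$.
\end{enumerate}
\end{lemma}

The second turns optimism into an upper bound.

\begin{lemma}[Summing a run]\label{lem:sum}
In a run of length $m$, any numbers $u_1,\dots,u_m\in[0,q_m]$ satisfy
\[
\sum_{t=1}^m(q_{t-1}-u_t)\le H+\Bigl(1+\frac1H\Bigr)\sum_{t=1}^m(y_t-u_t).
\]
\end{lemma}
\begin{proof}
Multiplying the update in~\eqref{eq:run} by $H+t$ gives~\eqref{eq:telescope}. Summing over $t$,
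\[
H\sum_tq_{t-1}=H^2+(H+1)\sum_ty_t-(H+m)q_m\le H^2+(H+1)\sum_ty_t-\sum_tu_t.
\]
Subtract $H\sum_tu_t$ and divide by $H$.
\end{proof}

The third counts the runs. Let $W_h$ be the sum of $\sqrt m$ over all runs at step $h$.

\begin{lemma}[Counting]\label{lem:count}
For every $h$, we have $W_h\le2G$.
\end{lemma}

To combine them, we take for $u_t$ the true value of the policy being played, which optimism allows. The left side of Lemma~\ref{lem:sum} then bounds the overestimate at step $h$. The right side consists of the overestimate at step $h+1$, martingale noise, and a cost of order $\beta\sqrt m$. Adding over runs and iterating over $h$ gives Theorem~\ref{thm:metric}.

\section{Discussion and Extensions}\label{sec:disc}

\textbf{Why inheritance fails.} Suppose a run starts at count $n$ with estimate $q$, and ends with estimate $q'$. Summing~\eqref{eq:telescope} gives Lemma~\ref{lem:sum} with $(1+n/H)(q-q')$ in place of the first term $H$. This is the cost of unlearning an inherited error, and every child pays it separately. The exchange of sums in the proof of~\cite[Lemma~5.2]{SBY19} accounts for only one line of descendants. In our counterexample, the children at each step keep an error alive long enough for the preceding step to learn it and copy it in turn.

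\smallskip
\textbf{Bounded branching.} Suppose no split proposes more than $\Lambda$ children, as happens in a doubling space. Then the cap and the resets can be dropped, and the only change to~\cite{SBY19} is how children are initialized. Splitting a ball of radius $2^{-(i-1)}\dmax$ takes $4^{i-1}$ plays, so there are at most $4\Lambda\cdot4^{-i}K$ balls of radius $2^{-i}\dmax$. The count of first runs in the proof of Lemma~\ref{lem:count} gives $W_h\le4\Lambda G$. Both upper bounds follow, with the last term multiplied by $2\Lambda$.

\smallskip
\textbf{Tabular MDPs.} Suppose there are $S$ states and $A$ actions. Give each pair its own cell, never split, and drop the Lipschitz term from the bonus. Lemmas~\ref{lem:opt} and~\ref{lem:sum} hold with the same proofs, and $W_h\le\sqrt{SAK}$ by Cauchy--Schwarz. Appendix~\ref{app:regret} then gives $R(K)\le3\sqrt{H^3K\iota}+12\sqrt{H^5SAK\iota}$, which is the rate of~\cite[Theorem~1]{JABJ18}.

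\section{Conclusion}

The regret bound of~\cite{SBY19} fails when children inherit their parent's statistics. With fresh splits it holds as published, and it follows from optimism, one telescoping sum and a count of balls. We leave open the exact regret of inheriting splits when $H$ is fixed, and whether the same summation can simplify the zooming bounds of~\cite{CK20}.

\appendix

\section{Proof Details}\label{app:upper}

\subsection{Required Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Since $\alpha_1=1$, for $t\ge1$ the estimate $q_t$ is an average $\sum_{i\le t}w_{t,i}\,y_i$ with deterministic weights. Since $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$, induction on $t$ gives $w_{t,i}\le\alpha_t$. Hence $\sum_iw_{t,i}^2\le\alpha_t\le2H/t$.

By the Bellman equations, the variables
\[
\eta_h^k=Q_h^\star(x_h^k,a_h^k)-r_h^k-V_{h+1}^\star(x_{h+1}^k)
\]
are martingale differences in $k$, each conditionally in an interval of length $H$. Fix $(h,j,t)\in[H]\times[K]^2$. Set $\lambda_k=w_{t,i}$ if episode $k$ is the $i$th play, with $i\le t$, of a run at step $h$ that began in episode $j$. Otherwise set $\lambda_k=0$. This weight is known before $x_{h+1}^k$ is drawn, so Lemma~\ref{lem:azuma} gives $\sum_k\lambda_k\eta_h^k\le2\sqrt{H^3\iota/t}$ except with probability $e^{-4\iota}$. As $HK^2e^{-4\iota}\le\delta/2$, with probability at least $1-\delta/2$ every run at every step satisfies
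\begin{equation}\label{eq:noise}
\sum_{i\le t}w_{t,i}\,\eta_h^{k_i}\le2\sqrt{H^3\iota/t}\qquad(1\le t\le m).
\end{equation}

On this event we argue by downward induction on $h$, starting from $\bV_{H+1}^k=V_{H+1}^\star=0$. Take a run of $B$ at step $h$. Clearly $q_0=H\ge\sup_BQ_h^\star$. For $1\le i\le t\le m$, the diameter of $B$ is at most $2r(B)\le2\dmax/\sqrt t$. The induction hypothesis and the Lipschitz assumption therefore give
\[
y_i\ \ge\ Q_h^\star(x_h^{k_i},a_h^{k_i})-\eta_h^{k_i}+b(t)\ \ge\ \sup_BQ_h^\star-\eta_h^{k_i}+2\sqrt{H^3\iota/t}.
\]
Averaging and using~\eqref{eq:noise} proves the first claim. Every pair $(x,a)$ lies in a ball relevant to $x$, and the estimate of that ball is $H$ or one of its $q_t$. Thus $\bV_h^k(x)\ge Q_h^\star(x,a)$ for all $a$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Say that a ball of radius $2^{-i}\dmax$ has \emph{level} $i$. Each of its runs has $\sqrt m\le2^i$. The centers of proposed children of level $i$ are $2^{-i}\dmax$-separated. They lie in the domain of a larger ball, and hence outside all existing balls of level $i$. By induction, the existing and proposed centers of level $i$ together are $2^{-i}\dmax$-separated, so there are at most $N^{(i)}$ of them.

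\emph{First runs.} With the cap, there are at most $\min\{N^{(i)},4^{-i}K\}$ balls of level $i$. So the first runs of all balls contribute at most $G$ to $W_h$.

\emph{Later runs.} If there are any, let $j$ be the least level at which a reset occurs. The cap would have been exceeded at level $j+1$, so $N^{(i)}\ge N^{(j+1)}>4^{-i}K$ for all $i>j$. Hence $G\ge\sum_{i>j}2^{-i}K=2^{-j}K$. A later run of a ball of level $i\ge j$ follows a run of the same ball with exactly $4^i$ plays. Charge its contribution, at most $2^i$, evenly to those plays. No play is charged twice, and each charge is at most $2^{-j}$. So later runs contribute at most $2^{-j}K\le G$.
\end{proof}

\subsection{Regret Analysis}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Define
\[
e_h^k=\bigl(\bV_h^k-V_h^{\pi^k}\bigr)(x_h^k),\qquad
\xi_h^k=r_h^k+V_{h+1}^{\pi^k}(x_{h+1}^k)-V_h^{\pi^k}(x_h^k).
\]
Suppose the event of Lemma~\ref{lem:opt} holds, so that $R(K)\le\sum_ke_1^k$. Take a run at step $h$. For its $t$th episode $k=k_t$, put
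\[
u_t=V_h^{\pi^k}(x_h^k)=Q_h^{\pi^k}(x_h^k,a_h^k)\le Q_h^\star(x_h^k,a_h^k)\le q_m.
\]
The selection rule gives $e_h^k\le q_{t-1}-u_t$, and by definition $y_t-u_t=e_{h+1}^k+\xi_h^k+b(t)$. Also $\beta\ge H$, so
\[
H+\sum_{t=1}^mb(t)\le H+\beta(2\sqrt m-1)\le2\beta\sqrt m.
\]
Applying Lemma~\ref{lem:sum} and adding over the runs at step $h$, we obtain
\[
\sum_ke_h^k\le\Bigl(1+\frac1H\Bigr)\Bigl(\sum_ke_{h+1}^k+\sum_k\xi_h^k+2\beta W_h\Bigr).
\]
Iterate over $h$, using $e_{H+1}^k=0$, $(1+1/H)^h\le3$ and $W_h\le2G$. This gives
\[
R(K)\le\sum_{k,h}\Bigl(1+\frac1H\Bigr)^h\xi_h^k+12\beta HG.
\]
In chronological order the $\xi_h^k$ are martingale differences, each conditionally in an interval of length $H$. By Lemma~\ref{lem:azuma} with $v=9HK$, the sum exceeds $3\sqrt{H^3K\iota}$ with probability at most $e^{-2\iota}\le\delta/2$. A union bound and the inequality $\beta\le4(\sqrt{H^3\iota}+L\dmax)$ finish the proof.
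\end{proof}

\section{Lower Bound Proof}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $M=3(H+1)^2$ and $T_h=4^{H-h}H^2$. Each $T_h$ is a power of four, and $T_2=K$.

\smallskip
\emph{The MDP.} Let $\cS=\{s_1,\dots,s_H,g\}$ and $\cA=[M]$. Every episode starts at $s_1$. The pair $(s_1,1)$ and all pairs $(g,a)$ are \emph{good} and lead to $g$. Every other pair $(s_j,a)$ is \emph{bad} and leads to $s_{\min\{j+1,H\}}$. All rewards are $1$, except that a bad pair pays $0$ at step $H$. Thus $Q_h^\star$ equals $H-h+1$ on good pairs and $H-h$ on bad pairs. An episode uses pairs of one kind only, and it has regret $1$ if they are bad.

\smallskip
\emph{The metric.} The distance between two distinct pairs is
\[
\begin{cases}
1&\text{if one is good and the other is bad},\\
T_h^{-1/2}&\text{if both have the same state $s_h$, with $h\ge2$},\\
1/H&\text{otherwise}.
\end{cases}
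\]
Since $T_h^{-1/2}\le1/H$, this is an ultrametric, and the assumptions hold with $L=\dmax=1$. For $r>1/H$ we have $N_r\le2$. For $r\le1/H$ we have $N_r\le3(H+1)^3\le6H^3\le6r^{-3}$.

In an ultrametric space the open balls of one radius form a partition, and these partitions are nested. So, whatever nets are chosen, the unsplit balls of $\cP_h$ partition the space, and each is its own domain. By the count and estimate \emph{of a pair} we mean those of the unsplit ball containing it. An inheriting split changes neither. A pair with count $t\ge1$ has as its estimate a weighted average of the $t$ targets that its balls have received.

In episode $1$, the first ball at each step is updated once, and is then split into the set of good pairs and the set of bad pairs. Call a later episode good or bad according to the pairs it uses, and \emph{count episode $1$ as both}. Bad pairs are then updated only in bad episodes, and good pairs only in good episodes. Let $\tau_k$ and $\sigma_k$ be the numbers of bad and good episodes before episode $k$.

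\smallskip
\emph{Claim: for $2\le h\le H$, we have $\bV_h^k(s_h)=H$ whenever $\tau_k\le T_h$.}

Take $h=H$ first. A bad pair has count at most $\tau_k\le H^2$. Each target it has received is therefore at least $b(H^2)\ge2\sqrt{H\iota}\ge H$, where we used $\iota\ge\log K\ge H$. So its estimate is at least $H$.

Now let $2\le h<H$, assume the claim for $h+1$, and put $T=T_{h+1}$, so that $T_h=4T$. The $M$ pairs $(s_h,a)$ are at mutual distance $1/(2\sqrt T)$. They share a ball at step $h$ until their ball of radius $1/\sqrt T$ is split, which happens at count $T$. Until then every bad episode updates their ball, so the split occurs in the $T$th bad episode. Each of these $T$ targets is at least $H+1$: in episode $1$ because $\bV_{h+1}^1\equiv H$, and afterwards by the induction hypothesis. This proves the claim for $\tau_k\le T$. It also shows that the split leaves the $M$ pairs in $M$ different balls, each with count $T$ and estimate at least $H+1$.

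If $T<\tau_k\le4T$, one of these pairs has been played at most $3T/M$ times since the split. Targets are nonnegative, so each such play leaves at least a fraction $1-\alpha_t\ge1-(H+1)/T>0$ of its estimate. By Bernoulli's inequality, that estimate is still at least
\[
(H+1)\Bigl(1-\frac{3T}{M}\cdot\frac{H+1}{T}\Bigr)=H.
\]
This proves the claim.

\smallskip
\emph{The first step.} Since $T_2=K$, the claim gives $\bV_2^k(s_2)=H$ in every episode. Let $\bar q_t$ be the estimate produced by the targets $H+1+b(1),\dots,H+1+b(t)$. Each of these is smaller than all earlier ones, so $\bar q_1>\bar q_2>\cdots$.

Consider step $1$ of an episode $k\ge2$. The bad pair $(s_1,2)$ has some count $t$ with $1\le t\le\tau_k$, and its estimate is exactly $\bar q_t\ge\bar q_{\tau_k}$. The good pair $(s_1,1)$ has count $\sigma_k$, and its estimate is at most $\bar q_{\sigma_k}$ because $\bV_2\le H$. So episode $k$ can be good only if $\sigma_k\le\tau_k$. Starting from $\sigma_2=\tau_2=1$, this gives $\sigma_{K+1}\le\tau_{K+1}+1$. Since $\sigma_{K+1}+\tau_{K+1}=K+1$, we have $\tau_{K+1}\ge K/2$. Every bad episode after the first has regret $1$, and hence $R(K)\ge K/2-1$.
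\end{proof}

\end{document}
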